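\documentclass[prb,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal W}
\newcommand{\Ord}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Inverse transitions in unfrustrated fermionic Ising models:\\
a sharp threshold and a classification of the ordered regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frustration has been proposed as the ingredient that allows a fermionic Ising
magnet to lose its order on cooling. This work determines how far the proposal
holds for pair couplings in the absence of magnetic fields. Let $\mu$ be the
chemical potential, and let $x^*=1.5434\ldots$ solve $x\tanh(x/2)=1$. While
$|\mu|/T\le x^*$, no unfrustrated model, on any graph, loses its order on cooling.
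The constant is optimal. Beyond it, periodic bond-diluted ferromagnets on the
square lattice realize any prescribed finite alternation of order and disorder,
and Mattis models with a real-valued pattern show first order inverse melting.
The threshold is part of a complete classification. If aperiodic and unbounded
couplings are admitted, the ordered regions of unfrustrated models are exactly
the $F_\sigma$ sets that are stable under increasing $1/T$ and the susceptibility
of an isolated site. With frustration, they are all the $F_\sigma$ sets.
\end{abstract}

\maketitle

\section{Introduction}

In an inverse transition, cooling takes a system from an ordered phase to a
disordered one. Magnets with non-magnetic local states are a standard setting for
this effect. The mean field Blume--Capel ferromagnet shows it once the magnetic
states are given an extra degeneracy \cite{Schupper}, whereas the
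Ghatak--Sherrington spin glass shows it without such help \cite{Crisanti}.

To find the reason for this difference, Magalhaes, Zimmer and Morais \cite{MZM}
studied fermionic Ising spins with Hopfield couplings, where the number $a$ of
patterns per site controls the frustration. Their replica calculation gives a
reentrant boundary for the positive values of $a$ they examined, and none in the
unfrustrated Mattis case. They concluded that frustration is necessary for an
inverse transition in their model, and suggested that this could hold more
generally.

Some restriction on that suggestion is to be expected. De Martino \emph{et al.}
\cite{DeMartino} found inverse melting in Blume--Capel ferromagnets on
heterogeneous random graphs, using a rank-one mean field approximation, the
cavity method and simulations. Asymmetric random fields can also produce it
\cite{Das}. Exactly solved decorated or frustrated lattices display several
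consecutive transitions \cite{Cencarikova,Diep}, and special constructions give
ferromagnets with many transitions \cite{Fernandez} and non-monotone lattice
gases \cite{BHW}. These examples leave two questions. Is there a part of the
phase diagram where frustration really is necessary, whatever the couplings?
Which phase diagrams can be obtained without it?

The present work answers both questions for the fermionic Ising model.
Frustration is necessary for $|\mu|/T\le x^*$, and in no temperature interval
beyond that value. The explanation is a single monotonicity rule: in an
unfrustrated model, order survives any change of $(T,\mu)$ that decreases neither
$1/T$ nor the susceptibility of an isolated site. The main result is that this
rule is the only restriction that the absence of frustration places on the
ordered region. Periodic couplings realize every finite or compact set of
requirements compatible with it, and aperiodic couplings realize every admissible
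region exactly.

The rule comes from an inequality of Wells \cite{Wells,MSW}, which rests on
Ginibre's duplicated variables \cite{Ginibre}. Reference~\onlinecite{MSW} uses it
to compare various spins with Ising spins, and Ref.~\onlinecite{vBS} gives a
different comparison of single-spin laws. Here Wells' hypothesis is checked for a
pair of three-state laws. The converse is built with the decoration
transformation \cite{Fisher}. It takes up the observation of
Ref.~\onlinecite{DeMartino} that a three-state site with two neighbors mediates a
coupling that is not monotone in $T$. Bundles of long, weakly coupled paths of
such sites turn out to reach exactly the limit set by Wells' inequality.

Section II defines the model and derives the rule. Section III states the
results and proves the restrictions they contain, and Section IV concludes. The
constructions are carried out in Appendices A--D.

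\section{Model}

On a countable set of sites, consider
\begin{equation}
H=-\sum_{\{i,j\}}J_{ij}S_iS_j,\qquad S_i=n_{i\uparrow}-n_{i\downarrow},
\end{equation}
where the sum runs over pairs of distinct sites and $\sum_j|J_{ij}|<\infty$ for
each $i$. The couplings do not depend on $T$ or $\mu$. A factor $1/2$ in $S_i$
would only rescale them. All the operators commute. At inverse temperature
$\beta=1/T$, the four states of a site carry the weights
$1,e^{\beta\mu},e^{\beta\mu},e^{2\beta\mu}$. The $S_i$ are therefore classical
spins with Boltzmann factor $e^{-\beta H}$ and single-site law
\begin{equation}
\nu(\pm1)=\frac p2,\qquad \nu(0)=1-p,\qquad
p=\frac1{1+\cosh\beta\mu}\le\frac12 .
\end{equation}
This law is even in $\mu$, so we take $\mu\ge0$.

The model is a \emph{ferromagnet} if all $J_{ij}\ge0$; zero couplings are allowed
throughout. It is \emph{unfrustrated} if a gauge transformation
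$S_i\to\pm S_i$ makes it a ferromagnet. It is \emph{ordered} at $(T,\mu)$ if some
Gibbs state has $\av{S_i}\ne0$ at some site. The set of such parameters is the
\emph{ordered region} $\Ord(J)$, and it is gauge invariant. A model with a unique
Gibbs state is not ordered, by spin-flip symmetry.

The susceptibility of an isolated site is $\chi=\beta p$. The map
$(T,\mu)\mapsto z=(\beta,\chi)$ is a homeomorphism of $\{T>0,\mu\ge0\}$ onto
\[
\W=\{(\beta,\chi):0<\chi\le\beta/2\}.
\]
All topological terms refer to $\W$. Write
\begin{equation}
z\preceq z'\quad\Longleftrightarrow\quad
\beta\le\beta'\ \text{ and }\ \chi\le\chi' .
\end{equation}
A set $U\subset\W$ is an \emph{upper set} if $z\in U$ and $z\preceq z'$ imply
$z'\in U$. At fixed $\mu$,
\begin{equation}
T\partial_Tp=\kappa p,\qquad T\partial_T\chi=(\kappa-1)\chi,\qquad
\kappa=x\tanh(x/2),\quad x=\mu/T. \label{kappa}
\end{equation}
The function $\kappa$ increases strictly with $x$ and equals $1$ at $x^*$. Hence
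cooling moves $z$ upwards for $\preceq$ while $T\ge\mu/x^*$. Distinct
temperatures in $(0,\mu/x^*]$ give incomparable points.

\begin{lemma}\label{wells}
Consider a finite ferromagnet, and let $\av{\cdot}_{z,b}$ be the Gibbs average
when $-\sum_ib_iS_i$ is added to $H$. If $z\preceq z'$ and $|b_i|\le b_i'$ for
all $i$, then every monomial $S^\alpha=\prod_iS_i^{\alpha_i}$, of degree
$|\alpha|$, satisfies
\begin{equation}
\beta^{|\alpha|/2}\,|\av{S^\alpha}_{z,b}|
\le\beta'^{\,|\alpha|/2}\,\av{S^\alpha}_{z',b'} .
\end{equation}
\end{lemma}

\begin{proof}
The first step is Wells' argument. Take the two systems independent, and put
$u_i=\sqrt{\beta'}S_i'$ and $v_i=\sqrt\beta S_i$. Up to a positive factor,
$\av{u^\alpha}\pm\av{v^\alpha}$ equals
\[
\E\Big[(u^\alpha\pm v^\alpha)\exp\Big(\sum_{\{i,j\}}J_{ij}(u_iu_j+v_iv_j)
+\sum_i(\sqrt{\beta'}b_i'u_i+\sqrt\beta b_iv_i)\Big)\Big],
\]
where $\E$ refers to the product of the single-site laws. Both the prefactor and
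the exponent are polynomials with non-negative coefficients in the variables
$u_i+v_i$ and $u_i-v_i$. After expanding the exponential, it is enough to show
that, at a single site,
\[
I_{nm}=\E[(u+v)^n(u-v)^m]\ge0\qquad(n,m\ge0).
\]
If $n+m$ is odd, $I_{nm}=0$ by symmetry. If $n$ and $m$ are even, the integrand
is non-negative. Let both be odd. We have $I_{11}=\chi'-\chi\ge0$ and
$I_{31}=I_{13}=\beta'\chi'-\beta\chi\ge0$. For $n+m\ge6$, put
$r=\beta'/\beta\ge1$, so that $p'\ge p/r$. The integrand is $u^2-v^2$ times a
square, so it is non-negative when $uv\ne0$. Dropping that event gives
\[
\beta^{-(n+m)/2}I_{nm}\ge p'(1-p)r^3-p(1-p')
\ge\frac pr\,(r-1)\big[(1-p)(r^2+r)-p\big].
\]
The last bracket is non-negative whenever $p\le2/3$.
\end{proof}

Now take an infinite ferromagnet. A boundary condition on a finite volume acts as
a field, whose modulus is at most that of the plus boundary condition. By
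Lemma~\ref{wells} with $z=z'$, the plus averages of monomials decrease as the
volume grows. Their limits define the plus Gibbs state $\av{\cdot}^+_z$, and
every Gibbs state obeys $|\av{S_i}|\le\av{S_i}^+_z$. The model is thus ordered
exactly when $\av{S_i}_z^+>0$ for some $i$. As an infimum of continuous
functions, $\av{S^\alpha}^+_z$ is upper semicontinuous in $z$. Finally, the lemma
gives
\begin{equation}
\beta^{|\alpha|/2}\av{S^\alpha}^+_z\le
\beta'^{\,|\alpha|/2}\av{S^\alpha}^+_{z'}\qquad(z\preceq z'). \label{mono}
\end{equation}
In particular, \emph{the ordered region of an unfrustrated model is an upper
set}.

\section{Results}

The first result concerns cooling at fixed chemical potential.

\begin{theorem}\label{threshold}
Fix $\mu\ge0$.

(a) Let $T_1>T_2>0$ and $T_2\ge\mu/x^*$. An unfrustrated model that is ordered at
$T_1$ is ordered at $T_2$. Moreover, for a periodic finite-range ferromagnet on
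$\Z^d$ at $T>\mu/x^*$, the plus state has the smallest entropy per site among all
periodic Gibbs states.

(b) Let $\mu>0$, and let $E_1,E_2$ be disjoint compact subsets of $(0,\mu/x^*]$.
Some periodic nearest-neighbor ferromagnet on $\Z^2$ is ordered at every
$T\in E_1$ and has a unique Gibbs state at every $T\in E_2$.
\end{theorem}

Above the temperature $\mu/x^*$, then, a periodic ferromagnet cannot have a plus
phase that is more entropic than a coexisting paramagnet. Every interval below
that temperature, however short, contains as many inverse transitions as one
wishes for suitable couplings. Part (b) is a special case of the next statement.

\begin{theorem}\label{periodic}
Let $A,B\subset\W$ be compact. A periodic nearest-neighbor ferromagnet on $\Z^2$
that is ordered on $A$ and has a unique Gibbs state on $B$ exists if and only if
\begin{equation}
\text{there are no $z\in A$ and $z'\in B$ with $z\preceq z'$.} \label{cond}
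\end{equation}
If couplings of both signs are allowed, such a periodic model exists if and only
if $A\cap B=\emptyset$.
\end{theorem}

Condition (\ref{cond}) is necessary by Eq.~(\ref{mono}), and disjointness is
plainly necessary. The models are constructed in Appendices A and B.

\begin{proof}[Proof of Theorem~\ref{threshold}]
The first claim of (a) follows from Eqs.~(\ref{kappa}) and (\ref{mono}). In (b),
the points of $E_1$ and $E_2$ are incomparable, so Theorem~\ref{periodic}
applies.

For the entropy claim, let $f(\beta)$ be the limit of $\ln Z$ per site at fixed
$\mu$, a convex function. Let $e(\omega)$ be the mean of
$H-\mu\sum_i(n_{i\uparrow}+n_{i\downarrow})$ per site in a state $\omega$. By the
variational principle (Ref.~\onlinecite{Georgii}, Chaps.~15 and 16), a periodic
Gibbs state has entropy $f(\beta)+\beta e(\omega)$ per site, and $-e(\omega)$
lies between the left and right derivatives of $f$. Since
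\[
\av{n_{i\uparrow}+n_{i\downarrow}}=1+(1-\av{S_i^2})\tanh\beta\mu,
\]
$e$ is a continuous function of $\beta$ and finitely many spin moments. For
$\beta\mu<x^*$, Eq.~(\ref{mono}) and upper semicontinuity show that the moments
of the plus state are right-continuous in $\beta$. So $-e$ in the plus state is
the limit of slopes of $f$ at $\beta'\downarrow\beta$, which is the right
derivative. The plus state therefore has the least $e$, and the least entropy.
\end{proof}

Without periodicity the whole ordered region can be prescribed, including which
of its boundary points belong to it. Recall that an $F_\sigma$ set is a countable
union of closed sets. All open sets and all closed sets are of this type.

\begin{theorem}\label{exact}
A set $U\subset\W$ is the ordered region of an unfrustrated model if and only if
it is an $F_\sigma$ upper set. It is the ordered region of a model with couplings
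of arbitrary signs if and only if it is an $F_\sigma$ set. In both cases the
couplings can be taken between nearest neighbors of $\Z^2$, in general aperiodic
and unbounded.
\end{theorem}

For necessity, note that a weak limit of Gibbs states at $z_n\to z$ is a Gibbs
state at $z$, because the finite-volume kernels are jointly continuous in $z$ and
the boundary condition. By compactness, the set of $z$ at which some Gibbs state
has $|\av{S_i}|\ge1/k$ is closed. The union over $i$ and $k$ is $\Ord(J)$, which
is therefore $F_\sigma$. The upper set property was proved in Section II.
Sufficiency is proved in Appendix C.

As an illustration, suppose that an unfrustrated model is ordered at $\mu=0$ and
temperature $\bar T$. It is then ordered wherever
\begin{equation}
T\,[1+\cosh(\mu/T)]\le2\bar T. \label{extremal}
\end{equation}
By Theorem~\ref{exact}, some ferromagnet is ordered there and nowhere else. The
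boundary of this region is the second order line $A_2=0$ in Appendix B of
Ref.~\onlinecite{MZM}, with $J=2\bar T$. For the $\pm1$ Mattis model, that line
stops being the phase boundary at the tricritical point $\cosh x=2$, where
$x\approx1.317$. The threshold $x^*$ is the point at which its continuation turns
back in the $(\mu,T)$ plane.

The same threshold is sharp within the mean field setting of
Ref.~\onlinecite{MZM}, if the patterns may take real values. Consider $N$ sites
with
\begin{equation}
J_{ij}=\frac\theta N\,\xi_i\cdot\xi_j,\qquad\theta>0,
\end{equation}
where the $\xi_i$ are independent copies of a bounded random vector
$\xi\in\mathbb R^M$, and $M$ is fixed. This corresponds to $a=0$. For $M=1$ it
is a Mattis model, unfrustrated for every $N$. Let $Z_0$ be the partition
function without couplings. The Hubbard--Stratonovich transformation, the law of
large numbers and Laplace's method give, almost surely,
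\begin{equation}
P=\lim_{N\to\infty}\frac1N\ln\frac Z{Z_0}=\max_{h\in\mathbb R^M}G(T,h),\qquad
G(T,h)=\E\,\psi_p(\xi\cdot h)-\frac{T|h|^2}{2\theta}, \label{mf}
\end{equation}
where $\psi_p(s)=\ln[1+p(\cosh s-1)]$. The vector of Mattis overlaps is
$Th/\theta$. Since $G(T,0)=0$, the paramagnet is an equilibrium phase exactly
when $P=0$.

\begin{theorem}\label{mattis}
(a) For every $M$, $\theta$ and law of $\xi$, the region $\{P>0\}$ is an upper
set. In particular, cooling cannot leave it while $\mu/T\le x^*$.

(b) Let $\mu>0$ and $0<T_2<T_1<\mu/x^*$. There are a model with $M=1$ and a
temperature $T_0\in(T_2,T_1)$ such that $P=0$ on $[T_2,T_0]$ and $P>0$ on
$(T_0,T_1]$. The transition at $T_0$ is first order, and the Mattis phase has
strictly more entropy there than the paramagnet.
\end{theorem}

For (a), substitute $h=\sqrt\beta\,k$ in Eq.~(\ref{mf}). The second term of $G$
becomes independent of $z$, while
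\[
e^{\psi_p(\sqrt\beta s)}=1+\chi\sum_{n\ge1}\frac{\beta^{n-1}s^{2n}}{(2n)!}
\]
is non-decreasing in $\beta$ and in $\chi$. Part (b) is proved in Appendix D. It
shows that trivial randomness can produce an inverse transition once the
restriction $|\xi_i|=1$ is lifted.

\section{Conclusion}

The proposal of Ref.~\onlinecite{MZM}, that inverse transitions of fermionic
Ising spins require frustration, holds for all graphs and pair couplings when
$|\mu|/T\le x^*$. It fails in every temperature interval beyond that value, both
on the square lattice and for Mattis models. As far as the ordered region is
concerned, the effect of frustration is exactly to remove monotonicity in
$\beta$ and $\chi$.

The proofs of Theorems~\ref{threshold}--\ref{exact} work in the larger range
$p\le2/3$. They therefore also cover the Blume--Capel model with crystal field
$\Delta\ge0$, for which $p=2/(2+e^{\Delta/T})$ and $\W$ becomes
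$\{0<\chi\le2\beta/3\}$. The sharp threshold for $\Delta/T$ is then the root
$1.463\ldots$ of $y=1+2e^{-y}$.

These results have limits. Unfrustrated order is ferromagnetic up to a gauge, so
the unfrustrated examples show inverse melting, and nothing is asserted about the
spin glass phase of the Hopfield model at $a>0$. The periodic examples have large
cells and widely varying couplings, and the order of their transitions is not
determined. In Theorem~\ref{exact} the magnetized sites may have zero density.
The optimal threshold for couplings invariant under all lattice translations is
left open.

\appendix

\section{Effective bonds}

In this appendix we build a finite piece of $\Z^2$ that acts as a strong bond on
one set of parameters and as a weak bond on another.

We first allow two kinds of vertices: \emph{soft} ones, with the law $\nu$, and
\emph{rigid} ones, which are Ising spins $\pm1$. A \emph{strand} is a path with
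two rigid ends, its terminals, and $k\ge0$ soft interior vertices. A
\emph{network} is obtained from strands by finitely many series and parallel
compositions at the terminals. By symmetry, its partition function with terminal
values $\sigma,\sigma'$ is proportional to $e^{K\sigma\sigma'}$, for a continuous
function $K(z)$. In parallel the functions $K$ add, and in series the functions
$\tanh K$ multiply \cite{Fisher}.

Give each bond of a strand the coupling $\eta>0$, and expand the Boltzmann
factors. A term that is odd in $\sigma$ and survives the average over the soft
vertices has an odd power on every bond. All such terms have non-negative
coefficients. Hence $K\ge0$ and
\[
K=(\beta\eta)^{k+1}p^k+O(\eta^{k+2})=\eta^{k+1}\beta\chi^k+O(\eta^{k+2}),
\]
uniformly on compact subsets of $\W$. Likewise, $k\ge1$ single bonds in series
give $K=\eta^k\beta^k+O(\eta^{k+1})$. Put $\lfloor C\eta^{-k-1}\rfloor$ copies of
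the first network in parallel, or $\lfloor C\eta^{-k}\rfloor$ copies of the
second, and let $\eta\to0$. This shows that, for all $C>0$ and $k\ge1$, the
functions
\begin{equation}
C\beta\chi^k\qquad\text{and}\qquad C\beta^k \label{monomials}
\end{equation}
are limits, uniform on compact sets, of functions $K$ of ferromagnetic networks.

Call a pair $(A,B)$ of compact sets \emph{separable} if, for every $R>0$, some
network has $K\ge0$ on $\W$, $K\ge R$ on $A$, and $K\le1/R$ on $B$.

\begin{lemma}\label{sep}
A pair satisfying condition (\ref{cond}) is separable by ferromagnetic networks.
A disjoint pair is separable by networks with couplings of both signs.
\end{lemma}

\begin{proof}
If $A$ or $B$ is empty, a single bond suffices. Otherwise we argue as in the
lattice form of the Stone--Weierstrass theorem.

Suppose that $z\not\preceq z'$. Then $\chi(z)>c>\chi(z')$ or
$\beta(z)>c>\beta(z')$ for some $c$. Accordingly, take $\beta(\chi/c)^k$ or
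$(\beta/c)^k$. As $k\to\infty$, this function tends uniformly to infinity on a
compact neighborhood of $z$, and to zero on one of $z'$. By
(\ref{monomials}), these neighborhoods form a pair separable by ferromagnetic
networks.

If $(A,B_1)$ and $(A,B_2)$ are separable, so is $(A,B_1\cup B_2)$. Indeed, a
series composition has $0\le K\le\min(K_1,K_2)$, and its $K$ is large where both
$K_1$ and $K_2$ are. If $(A_1,B)$ and $(A_2,B)$ are separable, parallel
composition separates $(A_1\cup A_2,B)$. Now fix $z\in A$ and cover $B$ by
finitely many of the neighborhoods above. The first rule separates a compact
neighborhood of $z$ from $B$. Cover $A$ by finitely many such neighborhoods and
apply the second rule. This proves the first claim.

With both signs, separability of $(A,B)$ implies that of $(B,A)$. To see this,
put a network in series with a bond $-\gamma<0$, and put the result in parallel
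with a bond $\gamma$. The new network has
\[
\widetilde K=\beta\gamma-\operatorname{artanh}(\tanh\beta\gamma\,\tanh K)\ge0 .
\]
Choose $\gamma$ with $\beta\gamma\ge R+1$ on $B$. Then choose the original
network with $0\le K\le1$ on $B$, and with $K$ so large on $A$ that
$\widetilde K\le1/R$ there. On $B$ we have $\widetilde K\ge\beta\gamma-K\ge R$.
Since $z\ne z'$ implies $z\not\preceq z'$ or $z'\not\preceq z$, any two distinct
points now have separable neighborhoods in either order. The covering argument
proves the second claim.
\end{proof}

Next we replace the rigid vertices by fermionic sites. Every network can be
drawn in a rectangle of $\Z^2$ in the following sense. Soft vertices are single
sites. Rigid vertices are connected sets of at least two sites, called
\emph{clumps}. These sets are all disjoint, the edges are distinct lattice bonds
between them, and the left and right sides of the rectangle lie in the two
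terminal clumps.

This follows by induction. A strand is drawn along the bottom of a rectangle with
two rows. A drawing can be widened by adding columns to its left clump. It can be
made taller by adding rows of which only the two end sites are used. For parallel
composition, stack two drawings of equal width. For series composition, place two
of equal height side by side. In both cases, merge the clumps of the terminals
that are identified.

The two terminal clumps may be prolonged by disjoint lattice paths outside the
rectangle. Choose one site in each as a \emph{port}. Give the coupling $g>0$ to
every bond inside a clump, keep the network couplings on its edges, and set all
other couplings to zero. Every site now has the law $\nu$. We call the result a
\emph{block}. Let $w(s,s')>0$ be its partition function with the ports fixed at
$s,s'\in\{0,\pm1\}$, without the factors $\nu$ of the ports. Then
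$w(s,s')=w(-s,-s')$. Put $\rho=\nu(0)/\nu(1)\ge1$.

\begin{lemma}\label{block}
Let $(A,B)$ be separable and $\epsilon>0$. There is a drawing such that, for any
fixed prolongations and ports and all sufficiently large $g$,
\begin{align}
&\rho\,w(0,s)\le\epsilon\,w(\pm1,s),\quad \rho\,w(s,0)\le\epsilon\,w(s,\pm1)
 &&\text{on $A\cup B$, for all $s$}, \label{b1}\\
&w(1,-1)\le\epsilon\,w(1,1) &&\text{on $A$}, \label{b2}\\
&e^{-\epsilon}\le w(1,-1)/w(1,1)\le e^{\epsilon} &&\text{on $B$}. \label{b3}
\end{align}
The block is ferromagnetic if the separating networks are.
\end{lemma}

\begin{proof}
Draw a separating network with $e^{-2R}<\epsilon$ and $2/R<\epsilon$. In the
Boltzmann exponent, $\beta g$ multiplies an integer that is a sum of separate
contributions from the clumps. The contribution of a clump is maximal exactly
when its spins are all $+1$ or all $-1$. All remaining weights are independent of
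$g$, and are bounded above and away from zero on $A\cup B$.

Fix one port at any value. Setting the other port to $0$, instead of $+1$ or
$-1$, lowers the largest attainable value of that integer by at least one. The
ratios $w(0,s)/w(\pm1,s)$ and $w(s,0)/w(s,\pm1)$ are thus $O(e^{-\beta g})$,
which gives Eq.~(\ref{b1}). When both ports are non-zero, the dominant
configurations are those of the network, because the two constant states of a
clump have equal weight. Hence $w(1,-1)/w(1,1)\to e^{-2K}$ uniformly on
$A\cup B$. This gives Eqs.~(\ref{b2}) and (\ref{b3}).
\end{proof}

\section{Periodic models}

Here the sufficiency part of Theorem~\ref{periodic} is proved. In either case
$(A,B)$ is separable by Lemma~\ref{sep}. Apply Lemma~\ref{block} with
$\epsilon=1/100$, and take $L$ much larger than the rectangle. Call the sites of
$L\Z^2$ \emph{hubs}. Place a copy of the drawing midway between each pair of
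neighboring hubs, and prolong its terminal clumps by straight paths to these
hubs, which serve as ports. Use the reflected drawing for vertical pairs. The
blocks meet only at hubs. Choose $g$ as in the lemma, and set all couplings
outside the blocks to zero.

Summing out the other sites leaves a nearest-neighbor model on the square lattice
of hubs, with site weights $\nu$ and bond weights $w$. The hub marginal of any
Gibbs state is a Gibbs state of this model. It determines the full state, since
the blocks are finite and conditionally independent given the hubs.

\emph{Uniqueness on $B$.} Condition a hub on arbitrary values of its four
neighbors. By Eq.~(\ref{b1}), it vanishes with probability at most
$\rho(\epsilon/\rho)^4\le\epsilon$. By Eq.~(\ref{b3}) and the symmetry of $w$,
the probabilities of $+1$ and $-1$ have a ratio in
$[e^{-4\epsilon},e^{4\epsilon}]$. The conditional law is therefore within
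$2\epsilon$ of the uniform law on $\{\pm1\}$ in total variation. Changing one
neighbor changes it by at most $4\epsilon$, and these influences sum to at most
$16\epsilon<1$. Dobrushin's theorem (Ref.~\onlinecite{Georgii}, Chap.~8) gives a
unique Gibbs state.

\emph{Order on $A$.} We use the Peierls argument in a finite box of hubs with
plus boundary conditions. If $S_0\ne1$, take the connected component of
$\{S\ne1\}$ containing the origin and fill its holes. The boundary of this set is
a dual circuit $\mathcal C$, of some length $\ell$. The hubs just outside
$\mathcal C$ have spin $1$, and those just inside have spin $0$ or $-1$.

Flip all spins inside $\mathcal C$. By Eq.~(\ref{b2}), each bond across
$\mathcal C$ whose inner spin was $-1$ gains a factor at least $1/\epsilon$. No
other weight changes. Then replace the zeros just inside $\mathcal C$ by $1$, one
at a time. By Eq.~(\ref{b1}), each replacement gains a factor at least
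$\rho^{-1}(\rho/\epsilon)^4\ge\epsilon^{-4}$, and each of these hubs has at most
four bonds across $\mathcal C$. The total gain is at least $\epsilon^{-\ell}$.

For a given $\mathcal C$ this map is at most $2^\ell$ to one, and at most
$\ell3^\ell$ circuits of length $\ell$ surround the origin. Hence
\[
\Pr(S_0\ne1)\le\sum_{\ell\ge4}\ell\,(6\epsilon)^\ell<\frac14 .
\]
A subsequential limit over boxes is a Gibbs state with $\av{S_0}\ge1/2$.
\hfill$\square$

\section{Prescribed ordered regions}

Here the sufficiency part of Theorem~\ref{exact} is proved. The mechanism is the
one by which an inhomogeneous Ising chain orders when its couplings grow fast
enough (Ref.~\onlinecite{Georgii}, Sec.~6.1). The empty set is realized by $J=0$.

First let $F\subset\W$ be closed and non-empty. Define the compact sets
\[
D_n=\{z\in\W:\beta\le n,\ \chi\ge1/n\},\qquad A_n=F\cap D_n,\qquad
B_n=\{z\in D_n:\operatorname{dist}(z,F)\ge1/n\}.
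\]
The sets $A_n$ and $B_n$ are disjoint, and they satisfy condition (\ref{cond}) if
$F$ is an upper set. Let $w_n$ be the weight of a block for $(A_n,B_n)$ with
$\epsilon_n=2^{-n-2}$, chosen ferromagnetic in the latter case. Join these blocks
into a chain in which block $n$ has ports $i_{n-1}$ and $i_n$. We claim that the
ordered region of the chain is $F$.

The partition function of the first $n$ blocks with $S_{i_n}=s'$ is given by
\[
\lambda_0=\nu,\qquad \lambda_n(s')=\nu(s')\sum_s\lambda_{n-1}(s)\,w_n(s,s').
\]
Each $\lambda_n$ is even. In any Gibbs state, the conditional mean of
$S_{i_{n-1}}$, given $S_{i_n}$ and all later spins, is $\tau_nS_{i_n}$, where
\[
\tau_n=\frac{w_n(1,1)-w_n(-1,1)}
{w_n(1,1)+w_n(-1,1)+w_n(0,1)\,\lambda_{n-1}(0)/\lambda_{n-1}(1)} .
\]
Thus $\av{S_{i_k}}=\tau_{k+1}\cdots\tau_n\av{S_{i_n}}$ for $n>k$.

If $z\notin F$, then $z\in B_n$ for all large $n$, and Eq.~(\ref{b3}) gives
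$|\tau_n|\le\epsilon_n$. So every port has zero mean. For any other site, the
conditional mean given a later port is an odd function of that port's spin,
hence a multiple of it. That site has zero mean too.

If $z\in F$, then $z\in A_n$ for all large $n$. For such $n$, Eq.~(\ref{b1})
gives $\lambda_n(0)\le\lambda_n(1)$. Together with Eqs.~(\ref{b1}) and
(\ref{b2}), this yields
\[
\tau_n\ge\frac{1-\epsilon_n}{1+2\epsilon_n}\ge1-3\epsilon_n
\]
for all $n$ beyond some $k$. Fix $S_{i_n}=1$ and let $n\to\infty$ along a
subsequence. The limit is a Gibbs state with
$\av{S_{i_k}}=\prod_{n>k}\tau_n>0$. This proves the claim.

Now let $U$ be a non-empty $F_\sigma$ set. Intersecting with the $D_n$, write it
as a countable union of non-empty compact sets $F_l$, $l\ge1$. If $U$ is an upper
set, replace $F_l$ by $\{z'\in\W:z\preceq z'\text{ for some }z\in F_l\}$. This is
an upper set contained in $U$, and it is closed because $F_l$ is compact. Take
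one chain for each $F_l$, with no couplings between different chains. Products of
Gibbs states of the chains are Gibbs states, and the marginal of a Gibbs state on
a chain is a Gibbs state of that chain. The ordered region is therefore
$\bigcup_lF_l=U$.

It remains to fit the chains into $\Z^2$. Assign to chain $l$ the sector
$\{(y_1,y_2):ly_1<y_2<(l+1)y_1\}$. Place its rectangles in this sector, at
distance more than $2$ from the boundary, each one far above and to the right of
the preceding one. Join the upper right corner of each rectangle to the lower
left corner of the next by a monotone lattice path that follows the straight
segment. This path stays in the sector. Let $i_n$ be an interior site of the
$n$th path, and let $i_0$ be the lower left corner of the first rectangle. The
two parts of each path prolong the adjacent terminal clumps. Only then choose the
coupling $g$ of each block, as Lemma~\ref{block} permits. \hfill$\square$

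\section{First order inverse melting in a Mattis model}

Here Theorem~\ref{mattis}(b) is proved. The amplitudes of the pattern are spread
over many scales, which pushes the first order line towards the curve
$\theta\chi=1$.

Let $Y$ have density $cy^{-3}$ on $[1,R]$, with $c$ the normalizing constant. Let
$\xi=\pm Y/\sqrt{c\ln R}$, with an independent fair sign. Then $\E\xi^2=1$. For
$h\ne0$, a change of variables gives
\[
\E\min(|\xi h|^4,|\xi h|)\le\frac{h^2}{\ln R}\int_0^\infty\min(s,s^{-2})\,ds
=\frac{\delta h^2}2,\qquad\delta=\frac3{\ln R}.
\]
We have $0\le\psi_p(s)\le\min\{|s|,\,p(\cosh s-1)\}$, and
$t-1+e^{-t}\le\min(t,t^2/2)$ for $t\ge0$. Consequently both $\psi_p(s)-ps^2/2$
and $\psi_p(s)-1+e^{-\psi_p(s)}$ are at most $\min(s^4,|s|)$. Writing
$\psi=\psi_p(\xi h)$, we obtain
\begin{equation}
\E\psi\le\frac{(p+\delta)h^2}2,\qquad
\E(1-e^{-\psi})\ge\E\psi-\frac{\delta h^2}2 . \label{scales}
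\end{equation}

Let subscripts $1$ and $2$ denote values at $T_1$ and $T_2$. By
Eq.~(\ref{kappa}), $\chi\le\chi_1$ and $\kappa\ge\kappa_1>1$ on $[T_2,T_1]$, and
$\chi_2<\chi_1$. Choose $R$ so large that
\begin{equation}
\delta<T_2(\chi_1-\chi_2),\qquad\delta<(1-1/\kappa_1)\,T_2\chi_1 . \label{choice}
\end{equation}
Since $\cosh x^*>2$, we have $p_1<1/3$. The expansion
\[
\E\psi_{p_1}(\xi h)=\frac{p_1h^2}2+\frac{p_1(1-3p_1)}{24}\,\E\xi^4\,h^4+O(h^6)
\]
shows that $\E\psi_{p_1}(\xi h)>T_1\chi_1h^2/2$ for some $h$. We can therefore
fix $\theta$, with $1/\theta$ slightly larger than $\chi_1$, so that $P(T_1)>0$.
At the other end, Eqs.~(\ref{scales}) and (\ref{choice}) give
\begin{equation}
G(T_2,h)\le\frac{h^2}2\,(T_2\chi_2+\delta-T_2\chi_1)<0\qquad(h\ne0). \label{cold}
\end{equation}

Next, $p\,\partial_p\psi_p=1-e^{-\psi_p}$. If $T\in[T_2,T_1]$, $h\ne0$ and
$G(T,h)\ge0$, then Eqs.~(\ref{kappa}), (\ref{scales}) and (\ref{choice}) yield
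\begin{equation}
T\partial_TG=\kappa\,\E(1-e^{-\psi})-\frac{Th^2}{2\theta}
\ge\frac{\kappa h^2}2\Big[\Big(1-\frac1\kappa\Big)\frac T\theta-\delta\Big]>0 .
\label{slope}
\end{equation}
So, for $h\ne0$, once $G(T,h)$ is non-negative it increases strictly up to $T_1$.
As $P$ is continuous, the part of $[T_2,T_1]$ where $P>0$ is an interval
$(T_0,T_1]$ with $T_2\le T_0<T_1$.

Uniformly on $[T_2,T_1]$, the ratio $2G/h^2$ tends to $T(\chi-1/\theta)<0$ as
$h\to0$, and to $-T/\theta$ as $|h|\to\infty$. The maximizers for $T>T_0$ are
therefore bounded and bounded away from zero. Letting $T\downarrow T_0$ along a
subsequence gives $h_0\ne0$ with $G(T_0,h_0)=0$. By Eq.~(\ref{cold}), $T_0>T_2$.
Thus the paramagnet coexists at $T_0$ with a phase of non-zero overlap.

Finally, the entropy per site is that of isolated sites plus $\partial_T(TP)$.
The left derivative of $TP$ at $T_0$ is zero. Since $P(T)\ge G(T,h_0)$, with
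equality at $T_0$, the right derivative is at least $T_0\,\partial_TG(T_0,h_0)$,
which is positive by Eq.~(\ref{slope}). The entropy therefore jumps upwards when
heating takes the paramagnet into the Mattis phase. \hfill$\square$

\end{document}
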